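\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\title{Digraphs Beyond Distance: Spectral Gap and Skewness Determine the\\ Complexity of Anonymous Decentralized Optimization at Diameter Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral gap $1-\beta$ and the equilibrium skewness $\kappa$ are used to measure how much a directed network slows down decentralized optimization. The lower bound that supports this use is really a bound on distance, and it gives no information about either metric on networks of small diameter. We show that both metrics are obstacles in their own right. Call an algorithm \emph{anonymous} if all nodes run one program without identifiers or private coins, as in Push-Sum and the methods built on it. For smooth non-convex problems, we prove that the minimax squared gradient norm of anonymous algorithms after $K$ rounds is $\Theta(L\Delta\min\{1,\ln\kappa/((1-\beta)K)\})$, even on digraphs of diameter two with the usual out-degree weights. The lower bound allows nonlinear updates, unlimited messages and full knowledge of the graph. For linear gossip methods it holds on a fixed digraph of polynomial size, and the classical factor $1/\sqrt{1-\beta}$ is likewise necessary on undirected graphs of diameter at most four. We also prove that the worst-case averaging time of Push-Sum, $\Theta(\ln(\kappa/\delta)/(1-\beta))$, is optimal among all anonymous algorithms at diameter two.
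\end{abstract}

\section{Introduction}

We study $n$ nodes that communicate over a static, strongly connected digraph in order to solve
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The function $f_i$ is smooth, possibly non-convex, and available only to node $i$. Each node $j$ knows its out-degree $o_j$. This gives the \emph{standard weights}: $w_{ij}=1/(1+o_j)$ if $j\to i$ is an edge or $i=j$, and $w_{ij}=0$ otherwise. The matrix $W=[w_{ij}]$ is column-stochastic and has a positive equilibrium vector $\pi$, with $W\pi=\pi$ and $\one^\top\pi=1$. Writing $\Pi=\mathrm{diag}(\pi)$, put
\[
\beta_\pi:=\|\Pi^{-1/2}(W-\pi\one^\top)\Pi^{1/2}\|_2,\qquad \kappa_\pi:=\max_i\pi_i/\min_i\pi_i .
\]
The generalized spectral gap $1-\beta_\pi$ comes from \cite{xin}. The equilibrium skewness $\kappa_\pi$ was introduced by Liang, Huang, Xin and Yuan \cite{liang}. They proved that, up to logarithmic factors, the worst-case rate for stochastic gradients of variance $\sigma^2$ is
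\begin{equation}\label{eq:known}
\frac{\sigma\sqrt{L\Delta}}{\sqrt{nK}}+\frac{(1+\ln\kappa_\pi)L\Delta}{(1-\beta_\pi)K}.
\end{equation}
Here $K$ is the number of rounds, $L$ the smoothness constant and $\Delta$ the initial function gap.

\subsection{Known lower bounds measure distance}

The lower bound in \cite{liang} places two halves of a chain function far apart in a digraph of diameter $D=n-1$. It yields $\Omega(DL\Delta/K)$. The two metrics enter only at the last step, because on that digraph $D$ has order $(1+\ln\kappa_\pi)/(1-\beta_\pi)$. The familiar factor $1/\sqrt{1-\beta}$ for undirected graphs is obtained in the same way \cite{scaman,lu,yuan}.

Nothing more is possible for the algorithm class of \cite{liang}. That class lets a designer give every node its own coefficients, and then exact averaging takes $2D$ rounds whatever the two metrics are (see Sec.~\ref{sec:lower}).

\subsection{Influence beyond distance remains unclear}

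Push-Sum \cite{kempe}, Gradient-Push \cite{assran}, Push-DIGing \cite{nedic} and Push-Pull \cite{pu} use no such design. Every node runs the same program, and no node is told its position. Their guarantees deteriorate with the gap and the skewness even when all nodes are close to each other. Distance bounds cannot tell whether this is a weakness of these methods or a real barrier. This leaves three questions.
\begin{itemize}
\item Do the gap and the skewness still limit decentralized optimization when the diameter is small?
\item Can nonlinear updates, long messages or knowledge of the graph remove their influence?
\item Can any other identifier-free protocol average faster than Push-Sum?
\end{itemize}

\subsection{Main results}

We answer these questions in the worst case over networks. Let $\cG(\beta,\kappa,D)$ be the set of simple digraphs of diameter at most $D$ whose standard weights satisfy $\beta_\pi\le\beta$ and $\kappa_\pi\le\kappa$.

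\subsubsection{Optimal complexity at diameter two}

Our main result combines Theorems~\ref{thm:main} and~\ref{thm:upper}. For all $\beta\in[47/48,1)$, $\kappa\ge4$, $K\ge1$ and \emph{every} $D\ge2$, with exact gradients,
\begin{equation}\label{eq:minimax}
\sup_{G\in\cG(\beta,\kappa,D)}\ \inf_{\text{anonymous algorithms}}\ \sup_{\{f_i\}}\ \EE\|\nabla f(\hat x)\|^2\ \asymp\ L\Delta\min\Big\{1,\frac{\ln\kappa}{(1-\beta)K}\Big\}.
\end{equation}
No logarithms are hidden. The diameter does not appear on the right, and $D=2$ is the smallest possible value, since $D=1$ is the complete graph. The algorithms need not be linear-spanning, and they may be tailored to $G$.

\subsubsection{Gossip methods on networks of polynomial size}

The network behind \eqref{eq:minimax} grows exponentially with $K(1-\beta)/\ln\kappa$. For linear gossip methods, which include all those named above, one digraph of diameter two and size polynomial in $\kappa/(1-\beta)$ works for every $K$. For the same methods, the factor $1/\sqrt{1-\beta}$ is necessary on regular undirected graphs of diameter at most four. Both statements are in Theorem~\ref{thm:gossip}; see also Table~\ref{tab:compare}.

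\subsubsection{Optimality of Push-Sum}

Averaging to accuracy $\delta$ takes every anonymous algorithm $\Omega(\ln(\kappa/\delta)/(1-\beta))$ rounds on a digraph of diameter two and polynomial size (Theorem~\ref{thm:avg}). Push-Sum matches this in all three parameters.

\begin{table}[t]
\centering
\caption{Lower bounds for smooth non-convex problems. The factor multiplies $L\Delta/K$.}\label{tab:compare}
\begin{tabular}{lllcc}
\toprule
Result & Network & Algorithms & Factor & Diameter\\
\midrule
\cite{lu} & undirected & zero-respecting & $1/\sqrt{1-\beta}$ & order of the factor\\
\cite{liang} & directed & linear-spanning & $(1+\ln\kappa)/(1-\beta)$ & order of the factor\\
\midrule
Theorem~\ref{thm:main} & directed & all anonymous & $\ln\kappa/(1-\beta)$ & $2$\\
Theorem~\ref{thm:gossip}(i) & directed, polynomial size & anonymous gossip & $\ln\kappa/(1-\beta)$ & $2$\\
Theorem~\ref{thm:gossip}(ii) & undirected, polynomial size & anonymous gossip & $1/\sqrt{1-\beta}$ & $\le4$\\
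\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Splitting a chain function between two sets of machines goes back to Arjevani and Shamir \cite{as15}, and Scaman et al.\ \cite{scaman} placed the two sets far apart. The bounds in \cite{lu,yuan,liang}, the row-stochastic bound in \cite{row} and the recent convex bound in \cite{kluger} follow this pattern. The obstructions other than distance that we know of concern a particular method \cite{alghunaim}, smooth updates without memory \cite{ot}, or limited bandwidth \cite{kuhn,tyurin}. In particular, Kuhn and Oshman \cite{kuhn} proved that aggregation is hard on digraphs of diameter two when messages are short. We restrict neither memory nor message length. Our chain function, and the idea of confining queries to a bounded set, are from Carmon et al.\ \cite{carmon}. Our gossip class is a network version of the oblivious methods of \cite{as16}.

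Indistinguishability arguments for anonymous networks are classical \cite{angluin,boldi}. Averaging by broadcast is impossible without information such as out-degrees \cite{ht}, and is possible with them \cite{cb}. With unlimited messages the exact average is reached in $2n-2$ rounds \cite{viglietta}. For dynamic networks, counting needs $\Omega(\log n)$ rounds at constant diameter \cite{baldoni}, and termination on directed dynamic networks is studied in \cite{diluna}. We apply indistinguishability to a static digraph whose gap, skewness and diameter are all controlled. We then force the resulting delay to be paid again at every link of the chain.

\subsection{Notations}

We write $[x]_m$ for the $m$-th entry of $x$, $[Q]=\{1,\dots,Q\}$ and $J=\one\one^\top/n$. For a string $s$, the symbols $s_{<j}$ and $s_{\le j}$ denote its prefixes. Node $i$ \emph{listens to} $j$ if $j\to i$ is an edge. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

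\section{Separating the metrics from the diameter}

\subsection{Anonymous algorithms}

\begin{definition}[\sc Anonymous algorithm]
All nodes run one program. It may depend on the graph up to isomorphism, on the problem parameters including $K$, and on a random seed shared by all nodes. In each round a node queries its local oracle once, broadcasts one message to its out-neighbors, and receives the multiset of messages of its in-neighbors. Queries and messages are arbitrary functions of the node's \emph{history}, which consists of its out-degree and all answers and multisets obtained so far.
\end{definition}

In averaging, the oracle returns the node's input, and each node computes an estimate from its own history. The update $z\mapsto Wz$ is anonymous, because a sender can divide its message by $1+o_j$.

\subsection{A family of digraphs of diameter two}\label{sec:network}

The network consists of a set $H$ of \emph{hubs} and several long \emph{lines} of layers. The hubs hear every line equally loudly, although some lines have many more nodes than the others. The surplus shows only at the far end of a line.

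Fix integers $b\ge1$ and $p,q\ge0$, a finite set $S$ of at least two labels, and a \emph{main label} $s^*\in S$. Put
\[
\ell=(p+q+1)b,\qquad \tau=\lceil \ell/2\rceil .
\]
An index $k=ib+r$ with $0\le i\le p+q$ and $1\le r\le b$ belongs to \emph{stage} $i$. Let $c_k=2$ if $i>p$ and $r=1$, and $c_k=1$ otherwise.

\smallskip\noindent\textbf{Nodes.} There is one line $(g,s)$ for each \emph{group} $g\in\{1,2\}$ and label $s\in S$. It has layers $C(g,s,k)$ for $0\le k\le\ell$, of size $B^s_kN$, where
\[
B^s_0=\begin{cases}(1+|S|)(\ell+1)& s=s^*,\\ \ell+1& s\ne s^*,\end{cases}\qquad B^s_k=c_k(B^s_{k-1}-1).
\]
Note that $B_k^s\ge\ell+1-k\ge1$. The remaining parameters are
\[
\mu=2\sum_{s,k}B^s_k,\quad N=2^{p+2}b\mu,\quad |H|=\mu N,\quad a_0=2b\mu,\quad a_k=2^{\min\{i,p\}+1}\mu\ \text{ for $k$ in stage $i$}.
\]
The layers and $H$ are called \emph{cells}. Nodes in layers $k\le\ell-\tau$ are \emph{active}. All other nodes, including hubs, are \emph{inactive}.

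\smallskip\noindent\textbf{Edges.}
\begin{itemize}
\item A node of layer $k$ listens to $\mu a_k$ hubs. If $k\ge1$, it also listens to $N/c_k$ nodes of the previous layer of its line.
\item A hub listens to all other hubs, to $N/\mu$ nodes of each layer with $k<\ell$, and to $B^s_\ell N/\mu$ nodes of each last layer $C(g,s,\ell)$.
\end{itemize}
Apart from the edges between hubs, the senders in a cell are dealt out cyclically: each receiver in turn takes as many as it needs, starting where the previous receiver stopped. When a layer is dealt out, the hubs come first, in one fixed order. Changing $s^*$ only renames the lines, so the graph does not depend on $s^*$ up to isomorphism.

\begin{proposition}\label{prop:network}
This digraph is simple and has diameter two. All line nodes have out-degree $N$, and all hubs have a common out-degree. Its standard weights satisfy
\[
\kappa_\pi\le2^{p+2},\qquad 1-\beta_\pi\ge\frac1{48b}.
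\]
Moreover $n=2|H|=2^{p+3}b\mu^2$ with $\mu\le2^{q+2}|S|(\ell+1)^2$. A line labeled $s^*$ has at least $2^{-q-4}n$ more active nodes than a line with any other label.
\end{proposition}

The two metrics have separate roles here. Every node receives a fraction $\Omega(1/b)$ of its equilibrium weight from the hubs, which secures the gap. This inflow doubles the weight along a line in each of the first $p+1$ stages. The skewness therefore pays for the number of stages, and the gap for their length.

Given $\beta\in[47/48,1)$ and $\kappa\ge4$, we always take
\begin{equation}\label{eq:params}
b=\Big\lfloor\frac1{48(1-\beta)}\Big\rfloor,\quad p=\lfloor\log_2(\kappa/4)\rfloor,\qquad\text{so that}\quad \tau\asymp\frac{q+\ln\kappa}{1-\beta}.
\end{equation}
The digraph then lies in $\cG(\beta,\kappa,2)$.

\subsection{Population sizes are learned with a delay}

Local data reach every node in two rounds. The next lemma shows that the \emph{number} of nodes holding the data stays hidden for $\tau$ rounds.

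\begin{lemma}\label{lem:delay}
Fix an anonymous algorithm and its seed. Suppose that the active nodes of each line share one deterministic oracle, and that all inactive nodes share one deterministic oracle.
\begin{enumerate}
\item All nodes of a cell have the same history. Two lines with the same oracle have the same histories, layer by layer.
\item If two lines get the same answers, layer by layer, through round $t_0\ge0$, then their last layers send the same messages through round $t_0+\tau$.
\item Consider two runs with the same oracle on each labeled cell and with main labels $s^*$ and $s'$. Suppose that in the first run $C(g,s^*,\ell)$ and $C(g,s',\ell)$ send the same messages through round $t$, for $g=1,2$. Then each labeled cell has the same history in both runs through round $t$.
\end{enumerate}
\end{lemma}

\subsection{Push-Sum is optimal}

\begin{theorem}\label{thm:avg}
Let $\beta\in[47/48,1)$, $\kappa\ge4$ and $0<\delta\le1/16$. There are a digraph in $\cG(\beta,\kappa,2)$ with $n\le(\kappa/(\delta(1-\beta)))^C$ and an input $z\in\{0,\pm1\}^n$ with the following property. For every anonymous algorithm that runs for
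\[
K\le\frac{c\ln(\kappa/\delta)}{1-\beta}
\]
rounds, on one of the inputs $z$ and $-z$, with probability at least $1/2$, at least half of the nodes miss the average by at least $\delta$.
\end{theorem}

On such inputs Push-Sum has root-mean-square error at most $\kappa^{3/2}\beta^K$ (see \cite{liang}, or \eqref{eq:pushsum} below). After $O(\ln(\kappa/\delta)/(1-\beta))$ rounds this is at most $\delta/2$, and at most a quarter of the nodes miss by $\delta$. So the theorem is tight. With $\kappa=4$ and $\delta=1/16$ our digraph has $n\lesssim b^5$ nodes. Thus even constant accuracy can take $\Omega(n^{1/5})$ rounds at diameter two.

\section{Lower bounds for decentralized optimization}

\subsection{Assumptions}

\noindent\textbf{Function class.} The class $\cF_{\Delta,L}$ contains all families $\{f_i\}$, in any dimension, such that each $\nabla f_i$ is $L$-Lipschitz and $f_i(0)-\inf f_i\le\Delta$. The last condition, also used in \cite{row}, implies $f(0)-\inf f\le\Delta$. Hence our lower bounds also hold for the function class of \cite{liang}.

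\smallskip\noindent\textbf{Oracle class.} A query $x$ at node $i$ returns $f_i(x)$ and $\nabla f_i(x)$. Noise is discussed after the theorems.

\smallskip\noindent\textbf{Algorithm classes.} The output $\hat x$ of an anonymous algorithm may be any function of the seed and of the multiset of all $n$ final histories. This includes the network average of a randomly chosen iterate.

A \emph{gossip algorithm} is an anonymous algorithm of the following form. Each node keeps a list of vectors, initially just $0$. In each round it appends the gradient at a linear combination of its list. It then forms finitely many linear combinations $z_i$ and, for each, appends $\sum_jw_{ij}z_j$. The coefficients may be anything the node can compute anonymously without using oracle answers. They may thus depend on the round, on degrees, on Push-Sum weights and on the whole spectrum of $W$. The output lies in the span of all lists. This covers the methods named in the introduction, with degree-based weights, as well as MG-Push-DIGing \cite{liang}, momentum and Chebyshev acceleration.

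\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}[\sc All anonymous algorithms]\label{thm:main}
Let $L,\Delta>0$, $\beta\in[47/48,1)$, $\kappa\ge4$ and $K\ge1$. There is a digraph in $\cG(\beta,\kappa,2)$ on which every anonymous algorithm with $K$ rounds has, for some $\{f_i\}\in\cF_{\Delta,L}$,
\begin{equation}\label{eq:lower}
\EE\|\nabla f(\hat x)\|^2\ \ge\ cL\Delta\min\Big\{1,\frac{\ln\kappa}{(1-\beta)K}\Big\}.
\end{equation}
Its size satisfies $\ln n\lesssim\big(1+K(1-\beta)/\ln\kappa\big)\ln\big(\kappa K/(1-\beta)\big)$.
\end{theorem}

\begin{theorem}[\sc Gossip algorithms]\label{thm:gossip}
\leavevmode
\begin{itemize}
\item[(i)] For $\beta\in[47/48,1)$ and $\kappa\ge4$ there is a digraph in $\cG(\beta,\kappa,2)$ with $n\le(\kappa/(1-\beta))^C$ such that, for all $L,\Delta,K$, one family in $\cF_{\Delta,L}$ forces \eqref{eq:lower} for every gossip algorithm.
\item[(ii)] For $0<1-\beta\le1/15000$ there is a regular undirected graph in $\cG(\beta,1,4)$ with $n\lesssim(1-\beta)^{-4}$ for which the same holds with the bound $cL\Delta\min\{1,1/(\sqrt{1-\beta}\,K)\}$.
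\end{itemize}
\end{theorem}

\noindent\textbf{Anonymity cannot be dropped.} On a digraph of diameter $D$, every entry of $W^D$ is positive. Suppose that nodes can be given individual coefficients, and fix a root $r$. Node $j$ divides its vector by $n[W^D]_{rj}$, and after $D$ rounds the root holds the exact average. The root then spreads it for $D$ rounds, with all other nodes starting from zero, and node $i$ divides by $[W^D]_{ir}$. This is the usual gather-and-broadcast scheme (compare \cite{lu}). On our digraphs it runs gradient descent at four rounds per step, with error $O(L\Delta/K)$. So $\ln\kappa/(1-\beta)$ is exactly the worst-case price of anonymity, and no distance argument could prove \eqref{eq:lower}. Private coins are excluded because they let nodes create identifiers.

\smallskip\noindent\textbf{Stochastic gradients.} Arjevani et al.\ \cite{arjevani} proved that, for $\epsilon\le c\sqrt{L\Delta}$, any randomized method needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ unbiased gradients of variance $\sigma^2$ to guarantee $\EE\|\nabla f\|\le\epsilon$. Give their instance to every node, and note that $K$ rounds contain $nK$ queries. The worse of their instance and ours shows that the whole expression \eqref{eq:known}, capped at $L\Delta$, is a lower bound at diameter two. MG-Push-DIGing attains it up to logarithmic factors in $n$ \cite{liang}.

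\section{A matching Push-DIGing algorithm}

To obtain \eqref{eq:minimax} we need an upper bound without $\ln n$. A small variant of MG-Push-DIGing suffices. Let
\[
R=\Big\lceil\frac{\ln(32\kappa^{5/2})}{1-\beta}\Big\rceil,\qquad P=\mathrm{diag}(W^R\one)^{-1}W^R .
\]
Stack local vectors as rows, and let $\nabla\mathbf f(\vx)$ have rows $\nabla f_i(x_i)^\top$. Start from $\vx^{(0)}=0$ and $\vy^{(0)}=\nabla\mathbf f(0)$, and iterate
\begin{equation}\label{eq:alg}
\vx^{(k+1)}=P\big(\vx^{(k)}-\vy^{(k)}/L\big),\qquad
\vy^{(k+1)}=W^R\vy^{(k)}+\nabla\mathbf f(\vx^{(k+1)})-\nabla\mathbf f(\vx^{(k)}).
\end{equation}
This is a gossip algorithm with $R$ rounds per iteration. Its output $\hat x$ is the row average of $\vx^{(k)}$, with $k$ uniform in $\{0,\dots,\lceil K/R\rceil-1\}$.

\begin{theorem}\label{thm:upper}
For every primitive column-stochastic $W$ with $\beta_\pi\le\beta<1$ and $\kappa_\pi\le\kappa$, and every family in $\cF_{\Delta,L}$, algorithm \eqref{eq:alg} satisfies $\EE\|\nabla f(\hat x)\|^2\le8L\Delta\min\{1,R/K\}$.
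\end{theorem}

This method knows only $L$, $\beta$ and $\kappa$, and it sends two vectors and one scalar per round. By Theorem~\ref{thm:main}, unlimited computation, unlimited messages and a complete map of the network improve its worst case by at most a constant factor.

\section{Conclusion}

For anonymous algorithms, the spectral gap and the equilibrium skewness determine the worst-case complexity of averaging and of smooth non-convex optimization, and a small diameter does not help. Our bounds are worst-case over networks, and our hard networks have large degrees. We have not determined what happens on networks of bounded degree, nor the smallest network on which Theorem~\ref{thm:main} can hold.

\appendix

\section{Proof of Proposition~\ref{prop:network}}

\noindent\textbf{Degrees.} No receiver asks for more senders than the cell contains, since $a_k\le N$ and every layer has at least $N$ nodes. Cyclic dealing therefore creates no parallel edges. The total demand on a layer with $k<\ell$ is
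\[
|H|\,N/\mu+B^s_{k+1}N\cdot N/c_{k+1}=N^2+(B^s_k-1)N^2=B^s_kN^2 .
\]
On a last layer it is $B^s_\ell N^2$. So every line node has out-degree $N$. The total demand of the line nodes on $H$ is $|H|\sum_{g,s,k}B^s_ka_k$. So all hubs have the same out-degree $o_H$, and
\[
1+o_H=|H|+\sum_{g,s,k}B^s_ka_k\in[\,|H|,\,2|H|\,].
\]

\noindent\textbf{Diameter.} A line node listens to a cyclic interval of $\mu a_k\ge2\mu^2$ hubs. This interval contains $\mu^2$ hubs that are consecutive in the fixed order. Together they take at least $\mu N\ge B^s_kN$ cyclically consecutive senders from each layer, so they hear every line node. Hence any line node reaches any other in two steps. Every line node has an edge to a hub and an edge from a hub, and the hubs form a clique. This covers the remaining pairs.

\smallskip\noindent\textbf{Skewness.} With $\phi_i=\pi_i/(1+o_i)$, the equation $W\pi=\pi$ reads $o_i\phi_i=\sum_{j\to i}\phi_j$. Ignoring normalization, try $\phi=1/\mu$ on hubs and $\phi=u_k/N$ on layer $k$. The equations at line nodes become
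\[
u_0=a_0,\qquad u_k=u_{k-1}/c_k+a_k .
\]
By induction their solution is $u_k=(b+r)a_k$ for $k=ib+r$. In particular
\[
2b\mu\le u_k\le N,\qquad u_k\le2ba_k\qquad(0\le k\le\ell).
\]
All hubs have the same equation, and the sum of all $n$ equations is an identity, so the hub equations hold too. Thus $\pi$ is proportional to $(1+1/N)u_k$ on layer $k$ and to $(1+o_H)/\mu\in[N,2N]$ on hubs. This gives $\kappa_\pi\le2N/(2b\mu)=2^{p+2}$.

\smallskip\noindent\textbf{Gap.} The share of $\pi_i$ that arrives from hubs is $a_k/((1+1/N)u_k)$ on layer $k$ and $|H|/(1+o_H)$ on hubs. Therefore
\begin{equation}\label{eq:inflow}
\sum_{j\in H}w_{ij}\pi_j\ge\frac{\pi_i}{4b}\qquad\text{for all }i.
\end{equation}
Take $v\in\RR^n$ with $\sum_i\pi_iv_i=0$ and $\sum_i\pi_iv_i^2=1$, and put $\tilde v=W^\top v$. Transposing the definition shows that $\beta_\pi^2$ is the maximum of $\sum_j\pi_j\tilde v_j^2$ over such $v$. Also
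\[
\mathcal E:=\sum_{i,j}w_{ij}\pi_j(v_i-\tilde v_j)^2=1-\sum_j\pi_j\tilde v_j^2 .
\]
Let $m$ be the mean of $v$ over $H$. For a hub $j$, let $O_j$ consist of $j$ and its out-neighbors, so that $H\subseteq O_j$ and $|O_j|\le2|H|$. Jensen's inequality gives $|H|(\tilde v_j-m)^2\le\sum_{i\in H}(v_i-\tilde v_j)^2$. Hence
\[
\sum_{i\in O_j}(v_i-m)^2\le2\sum_{i\in O_j}(v_i-\tilde v_j)^2+2|O_j|(\tilde v_j-m)^2\le6\sum_{i\in O_j}(v_i-\tilde v_j)^2 .
\]
Multiply by $\pi_j/|O_j|$, sum over hubs and use \eqref{eq:inflow}. This gives $6\mathcal E\ge\frac1{4b}\sum_i\pi_i(v_i-m)^2\ge\frac1{4b}$. So $\beta_\pi^2\le1-1/(24b)$ and $1-\beta_\pi\ge1/(48b)$.

\smallskip\noindent\textbf{Counting.} There are $\mu N$ line nodes, so $n=2\mu N$. For $s\ne s^*$ we have $B^s_k\le2^q(\ell+1)$ and
\[
B^{s^*}_k-B^s_k=|S|(\ell+1)c_1\cdots c_k\in\big[\,|S|(\ell+1),\ 2^q|S|(\ell+1)\,\big].
\]
This gives the bound on $\mu$. At least $(\ell+1)/2$ layers of a line are active. The surplus of active nodes is therefore at least $N|S|(\ell+1)^2/2\ge2^{-q-4}n$. \qed

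\section{Proofs of Lemma~\ref{lem:delay} and Theorem~\ref{thm:avg}}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Nodes of a cell have the same out-degree and oracle, and they listen to the same number of nodes in each cell. For a line node, the out-degree and the numbers of senders in $H$ and in the previous layer depend only on $k$. Statement 1 follows by induction on rounds.

In statement 2, the same induction shows that the two lines have equal histories through round $t_0$. Beyond layer $\ell-\tau$ their oracles agree. So if layer $k-1\ge\ell-\tau$ sends the same messages in both lines through round $t$, then layer $k$ does so through round $t+1$. Apply this $\tau$ times.

For statement 3, the main label enters the recursion for the cell histories in only one place. Each hub receives a fixed number of extra copies of the messages of the two last layers with the main label. By hypothesis, these copies are the same for $s^*$ and $s'$ through round $t$. So the histories of the first run satisfy the recursion of the second through round $t$.
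\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Use \eqref{eq:params} with $S=\{+1,-1\}$ and $q=\lfloor\log_2(1/(16\delta))\rfloor$. Then $\tau\asymp\ln(\kappa/\delta)/(1-\beta)$, and Proposition~\ref{prop:network} bounds $n$. Give input $s$ to the active nodes labeled $s$, and $0$ to all others. The two choices of $s^*$ correspond to inputs $z$ and $-z$ on one digraph. Their averages have opposite signs and absolute value at least $2^{-q-4}\ge\delta$.

Apply statement 2 of Lemma~\ref{lem:delay} with $t_0=0$, and then statement 3. The hubs have the same history for both inputs through round $\tau$. For every seed, their common estimate is thus wrong by at least $\delta$ on one of the two inputs. The hubs are half of the nodes.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Following \cite{carmon}, let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\int_{-\infty}^te^{(1-r^2)/2}\,dr$, and define the \emph{link}
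\[
\lambda(u,v)=\Psi(-u)\Phi(-v)-\Psi(u)\Phi(v).
\]
The functions $\Psi$ and $\Phi$ are smooth, non-negative and non-decreasing. They and their first two derivatives are bounded, and $\Psi(1)=1$. Direct differentiation gives
\begin{equation}\label{eq:link}
\lambda=0\text{ and }\nabla\lambda=0\ \text{ if }|u|\le\tfrac12,\qquad \partial_u\lambda\le0,\qquad \partial_v\lambda=-\Psi(|u|)\,\Phi'(v).
\end{equation}

\noindent\textbf{Scaling.} Put $T=\lceil K/\tau\rceil+1$. Extra rounds can be ignored, so assume $K=(T-1)\tau$. We will build $L_0$-smooth functions $F_i$ with $F_i(0)-\inf F_i\le\Delta_0T$, for absolute constants $L_0,\Delta_0$. Let $F$ be their average. With $\nu^2=L_0\Delta/(L\Delta_0T)$, the functions $f_i(x)=L\nu^2F_i(x/\nu)/L_0$ lie in $\cF_{\Delta,L}$, and
\begin{equation}\label{eq:scale}
\|\nabla f(x)\|^2=\frac{L\Delta}{L_0\Delta_0T}\|\nabla F(x/\nu)\|^2,\qquad \frac1T\ge\frac13\min\Big\{1,\frac\tau K\Big\}.
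\end{equation}
Rescaling preserves both algorithm classes. It therefore suffices to force $\|\nabla F(\hat x)\|\gtrsim1$ with probability at least $1/2$.

\medskip\noindent(Step 1: the instance.) Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
\[
C_1=2(1+2\sup|\chi'|)\sup\|\nabla\lambda\|,\qquad \rho=32(1+C_1),\qquad Q=\lceil32\rho^2(\ell+1)\tau T^2\rceil .
\]
Use the network of Sec.~\ref{sec:network} with \eqref{eq:params}, $q=0$ and $S=[Q]^T$. Proposition~\ref{prop:network} gives the stated size. Draw $s^*$ uniformly from $S$.

The variable is $x=(x_1,\dots,x_T)$ with blocks $x_j\in\RR^Q$. Define
\[
y_j=\chi(\|x_j\|/\rho)\,x_j,\qquad z_j=[y_j]_{s_j^*},\qquad z_0=1 .
\]
Since $\|y_j\|\le2\rho$, at every point $x$
\begin{equation}\label{eq:few}
\text{at most $16\rho^2$ entries of $y_j$ exceed $1/2$ in absolute value.}
\end{equation}
Every node holds the term $\|x\|^2/64$. The active nodes of line $(g,s)$ also hold
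\[
\text{link }j:\quad\lambda\big(z_{j-1},[y_j]_{s_j}\big),\qquad\text{for each $j\le T$ with $j\equiv g\ (\mathrm{mod}\ 2)$ and $s_{<j}=s^*_{<j}$}.
\]
Thus link $j$ offers $Q$ candidate directions, and only the direction of the main line unlocks link $j+1$.

The links of one node act on disjoint blocks. The first two derivatives of $x_j\mapsto y_j$ are bounded independently of the dimension, and $\lambda$ is bounded. So the constants $L_0$ and $\Delta_0$ exist.

\medskip\noindent(Step 2: the gradient is large if $|z_T|<1$.) We have
\[
F(x)=\sum_{j=1}^T\sum_{m=1}^Q\omega_{j,m}\,\lambda\big(z_{j-1},[y_j]_m\big)+\frac{\|x\|^2}{64},
\]
where $\omega_{j,m}\ge0$ and $\sum_m\omega_{j,m}\le1$. A main line holds all links of its parity, so $\omega_{j,s_j^*}\ge1/16$ by Proposition~\ref{prop:network}. Let $j$ be the first index with $|z_j|<1$. Then $|z_{j-1}|\ge1$.

If $\|x_j\|\le\rho$, then $y_j=x_j$ and the Jacobian of $x_j\mapsto y_j$ is the identity. By \eqref{eq:link}, the derivative of $F$ in $[x_j]_{s^*_j}$ is at most $-1/16+1/32$. If $\|x_j\|>\rho$, the Jacobian has norm at most $1+2\sup|\chi'|$. The links then contribute a vector of norm at most $C_1$ to $\nabla_{x_j}F$, so $\|\nabla_{x_j}F\|\ge\rho/32-C_1=1$. In both cases $\|\nabla F(x)\|\ge1/32$.

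\medskip\noindent(Step 3: each link costs $\tau$ rounds.) Fix the seed. For $0\le j\le T$, let $I_j$ be the instance with all links beyond $j$ deleted. For $1\le j<T$, let $g_j\in\{1,2\}$ satisfy $g_j\equiv j+1\pmod 2$, and define the event
\[
E_j:\quad\text{in the run on $I_j$, all queries of line $(g_j,s^*)$ through round $j\tau$ have $|z_j|\le1/2$.}
\]
Let $E_0$ be the sure event. The functions that $I_j$ assigns to the labeled cells depend on $s^*$ only through $s^*_{<j}$. The function of line $(g,s)$ depends on $s$ only through $s_{\le j}$, and only through $s_{<j}$ if $g=g_j$. We draw three consequences.

\smallskip\emph{(a) In the run on $I_j$, the cell histories and the multiset of all node histories depend on $s^*$ only through $s^*_{\le j}$. The same is true of $E_j$.} Indeed, let $s'_{\le j}=s^*_{\le j}$. The lines $(g,s^*)$ and $(g,s')$ hold the same function, so they have the same histories by statement 1 of Lemma~\ref{lem:delay}. Statement 3 then applies for every $t$. Moving the surplus nodes from one of these lines to the other does not change the multiset.

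\smallskip\emph{(b) On $E_j$, the runs on $I_j$ and $I_{j+1}$ agree through round $j\tau$.} This is trivial for $j=0$. For $j\ge1$, every line that holds link $j+1$ has the same function in $I_j$ as line $(g_j,s^*)$, so it makes the same queries. By \eqref{eq:link}, link $j+1$ changes none of the answers through round $j\tau$.

\smallskip\emph{(c) On $E_{j-1}$, the cell histories of the run on $I_j$ through round $j\tau$ depend on $s^*$ only through $s^*_{<j}$.} Let $s'_{<j}=s^*_{<j}$. In the run on $I_{j-1}$, the lines $(g,s^*)$ and $(g,s')$ get the same answers. By (b), they also do so in the run on $I_j$ through round $(j-1)\tau$. Now apply statements 2 and 3 of Lemma~\ref{lem:delay}.

\smallskip
For $1\le j<T$, condition on a prefix $s^*_{<j}$ for which $E_{j-1}$ holds. This is meaningful by (a), and $s^*_j$ is still uniform. In $I_j$, all lines of group $g_j$ with this prefix make the same queries. There are at most $(\ell+1)T\tau$ distinct such queries through round $j\tau$, and by (c) they are determined by the prefix. By \eqref{eq:few},
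\[
\Pr(E_{j-1}\setminus E_j)\le\frac{16\rho^2(\ell+1)T\tau}{Q}\le\frac1{2T}.
\]
Hence $E_{T-1}$ fails with probability at most $(T-1)/(2T)$.

On $E_{T-1}$, by (b), the output on the full instance $I_T$ equals the output on $I_{T-1}$. By (a), the latter does not depend on $s_T^*$. By \eqref{eq:few}, it has $|z_T|>1/2$ with probability at most $1/(2T)$. So with probability at least $1/2$ the output on $I_T$ has $|z_T|\le1/2$, and Step 2 applies. Averaging over the seed yields a fixed $s^*$ for which this holds with probability at least $1/2$. Together with \eqref{eq:scale} and \eqref{eq:params}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:gossip}}

We first prove a bound for any network with a certain symmetry, and then exhibit two such networks.

Suppose the nodes are partitioned into cells $H$ and $C(g,s,k)$, with $g\in\{1,2\}$, $s\in\{+,-\}$ and $0\le k\le\ell$. Call $C(g,+,k)$ and $C(g,-,k)$ \emph{twins}. Let $\alpha_k^s\in[0.9,1]$ be given. The \emph{rescaled} value of a vector held in $C(g,s,k)$ is that vector times $\alpha^s_k$. We require the following.
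\begin{itemize}
\item[(M1)] In any gossip algorithm, all hubs use the same coefficients, and so do all nodes in a pair of twins. The matrix $W$ maps vectors that are constant on cells to such vectors. The next two conditions refer to this action.
\item[(M2)] The new rescaled value on $C(g,s,k)$ is a linear combination of the hub value and the rescaled values on layers $k-1,k,k+1$ of line $(g,s)$. For $k<\ell$ its coefficients do not depend on $s$.
\item[(M3)] The new hub value is a linear combination of the hub value, the values on last layers, and the \emph{sums} of the rescaled values of twins with $k<\ell$.
\end{itemize}
Put $\tau=\lceil\ell/2\rceil$, and take $T$ and $K$ as in Appendix~\ref{app:main}. For $x\in\RR^T$, with the convention $[x]_0=1$ for every argument, let
\[
h_{g,s}(x)=\sum_{1\le j\le T,\ j\equiv g\ (\mathrm{mod}\ 2)}\lambda\big([x]_{j-1},\,s[x]_j\big).
\]
Nodes of $C(g,s,k)$ with $k\le\ell-\tau$ hold $F_i(x)=(\alpha^s_k)^{-2}h_{g,s}(\alpha_k^sx)$. All other nodes hold $0$. The rescaled gradient is then $\nabla h_{g,s}$ at the rescaled query. The constants $L_0,\Delta_0$ exist, so \eqref{eq:scale} applies.

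\medskip\noindent(Step 1: cancellation.) Fix the seed. All nodes of a cell hold the same list. We prove by induction on $j$ that coordinate $j$ is zero in all lists through round $t_0=(j-1)\tau$, and in the hub list through round $j\tau$.

Let $g\equiv j\pmod2$. The first claim is trivial for $j=1$. For $j>1$, the hubs have coordinate $j-1$ equal to zero through round $t_0$. In group $g$ this coordinate appears only in link $j$, whose gradient vanishes while the coordinate is zero. By (M2), the coordinate stays zero in group $g$ through round $t_0$, so link $j$ contributes nothing. Link $j+1$ contributes nothing while coordinate $j$ is zero. This proves the first claim.

For the second claim, we show that the following hold after round $t_0+r$, for $0\le r\le\tau$. Comparisons are between corresponding rescaled vectors of twins in group $g$.
\begin{enumerate}
\item Coordinate $j$ is zero at the hubs, in the other group, and in layers $k>\ell-\tau+r$.
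\item Twins with $k<\ell$ have opposite values of coordinate $j$.
\item If $j>1$, twins with $k\le\ell-r$ have equal values of coordinate $j-1$.
\end{enumerate}
The case $r=0$ was just shown. Suppose that they hold for some $r<\tau$. Local linear combinations preserve them by (M1). Twins with $k\le\ell-\tau$ query at points whose coordinates $j-1,j$ have the form $(u,v)$ and $(u,-v)$. In these coordinates their gradients are $(\partial_u\lambda,\partial_v\lambda)$ and $(\partial_u\lambda,-\partial_v\lambda)$, both evaluated at $(u,v)$. Gradients in the other group have coordinate $j$ equal to zero. So the gradient step preserves all three statements.

Since $r<\tau$, the last layers have coordinate $j$ equal to zero. By (M3) and statement 2, the hubs receive zero in this coordinate. By (M2), twins with $k<\ell$ remain opposite, and the boundaries in statements 1 and 3 move by at most one layer. This completes both inductions. In particular, $[\hat x]_T=0$.

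\medskip\noindent(Step 2: the gradient.) Let $[x]_T=0$, and let $j\ge1$ be the first index with $|[x]_j|<3/4$. Put $\omega_k^s=|C(g,s,k)|/(n(\alpha_k^s)^2)$ for $g\equiv j\pmod2$. By \eqref{eq:link},
\begin{equation}\label{eq:grad}
-\partial_jF(x)\ge\sum_{k\le\ell-\tau}\big(\omega_k^+\Gamma(\alpha_k^+)-\omega_k^-\Gamma(\alpha_k^-)\big),\qquad \Gamma(\alpha)=\psi(\alpha)\,\alpha\,\Phi'(\alpha[x]_j).
\end{equation}
Here $\psi(\alpha)=\Psi(\alpha|[x]_{j-1}|)$ for $j>1$, and $\psi=1$ for $j=1$. On $[0.9,1]$ the function $\psi$ is non-decreasing and at least $\Psi(2/3)>0$. It remains to find networks for which the sum in \eqref{eq:grad} is at least an absolute constant.

\medskip\noindent(Step 3: the directed network.) Use Sec.~\ref{sec:network} with \eqref{eq:params}, $q=0$, $S=\{+,-\}$, $s^*=+$ and all $\alpha_k^s=1$. Condition (M1) follows from statement 1 of Lemma~\ref{lem:delay}, applied with identical oracles, and from the list of edges. That list also gives (M2) and (M3). By Proposition~\ref{prop:network}, $\sum_{k\le\ell-\tau}(\omega_k^+-\omega_k^-)\ge1/16$. So \eqref{eq:grad} is at least $\Psi(2/3)/16$, which proves (i).

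\medskip\noindent(Step 4: the undirected network.) Put
\[
\ell=\lfloor(15000(1-\beta))^{-1/2}\rfloor,\qquad A=20\ell,\qquad X=\ell A^6,\qquad Y=400\ell A^4 .
\]
Let $e_k^+=A-k$, $e_k^-=A-\ell-k$ and $\alpha_k^s=e_k^s/A$. For $0\le k\le\ell$, let $r_k$ be the least multiple of $A^2e_k^+e_k^-e_{k+1}^+e_{k+1}^-$ that is at least $(\ell+k)A^6$. Then $X\le r_0<\dots<r_\ell\le3X$. Put $r_{-1}=0$. Take $|H|=YA^2$ and $|C(g,s,k)|=Y(e_k^s)^2$. All these sizes are even and lie in $[324X,400X]$.

Join layers $k$ and $k+1$ of line $(g,s)$ by a biregular graph with $Yr_ke_k^se_{k+1}^s$ edges. Join layer $k$ to $H$ by a biregular graph with $Y(r_k-r_{k-1})e_k^s$ edges. All the degrees involved are positive integers below $4X$, so cyclic dealing produces simple graphs. A node of layer $k<\ell$ now has degree
\[
\big(r_ke^s_{k+1}+r_{k-1}e^s_{k-1}+r_k-r_{k-1}\big)/e_k^s=r_k+r_{k-1},
\]
and every node has degree at most $6X$. Add a regular graph inside each cell to bring all degrees to $o=300X$. Any two hubs then have a common neighbor, and every line node is adjacent to a hub. So the diameter is at most four. Also $\kappa_\pi=1$ and $n\le(4\ell+5)YA^2\lesssim\ell^8$.

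In a regular graph all nodes have the same oracle-free history, so (M1) holds. On one line, dropping $s$, we have for $k<\ell$
\[
(o+1)\,e_k[Wz]_k=r_k\,e_{k+1}z_{k+1}+r_{k-1}\,e_{k-1}z_{k-1}+(o+1-r_k-r_{k-1})\,e_kz_k+(r_k-r_{k-1})\,z_H .
\]
This gives (M2). A hub has $(r_k-r_{k-1})e_k^s/A^2$ neighbors in $C(g,s,k)$, which gives (M3).

For the gap, write $W=I-\mathcal L/(o+1)$, where $\mathcal L$ is the graph Laplacian. Splitting the edges into those inside and those between cells gives $\|\mathcal L\|_2\le400X+12X$. So all eigenvalues of $W$ exceed $-1/2$. The vectors constant on cells form an invariant subspace. Inside a cell of size $m$, the complement graph has degree at most $m-294X$. The second Laplacian eigenvalue of the cell is thus at least $m-2(m-294X)\ge188X$. Hence $\mathcal L\succeq188X\cdot I$ on the orthogonal complement of that subspace.

Now let $z$ be constant on cells. There are at least $0.81YA^2X$ edges between consecutive layers, and at least $0.045YA^2X/\ell$ edges between layer $0$ and $H$. Let $\mathcal E_{g,s}$ be the contribution of these edges of line $(g,s)$ to $z^\top\mathcal Lz$. The Cauchy--Schwarz inequality along the line gives $(z_k-z_H)^2\le24\ell\,\mathcal E_{g,s}/(YA^2X)$. Summing over nodes,
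\[
\sum_i(z_i-z_H)^2\le48\ell^2\,z^\top\mathcal Lz/X .
\]
Altogether $1-\beta_\pi\ge1/(48\cdot301\,\ell^2)\ge1-\beta$.

Finally, $\omega_k^+=\omega_k^-\ge1/(4\ell+5)$, so these weights sum to at least $1/10$ over $k\le\ell-\tau$. Also $\alpha_k^+-\alpha_k^-=1/20$. The derivative of $\alpha\Phi'(\alpha[x]_j)$ in $\alpha$ is $(1-\alpha^2[x]_j^2)\Phi'(\alpha[x]_j)\ge7/16$. So \eqref{eq:grad} is at least $7\Psi(2/3)/3200$. Since $\tau\asymp1/\sqrt{1-\beta}$, this proves (ii). \qed

\section{Proof of Theorem~\ref{thm:upper}}

For stacked vectors use the norm $\|\vx\|^2=\frac1n\sum_i\|x_i\|^2$. Let $E=W^R-\pi\one^\top=(W-\pi\one^\top)^R$, so that $\|E\|_2\le\sqrt\kappa\,\beta^R$. Entrywise, $W^R\one\ge\pi/\max_i\pi_i\ge\one/\kappa$. Since $P-J=\mathrm{diag}(W^R\one)^{-1}E(I-J)$, we recover the Push-Sum bound of \cite{liang}, valid for every $R\ge1$:
\begin{equation}\label{eq:pushsum}
\|P-J\|_2\le\kappa^{3/2}\beta^R .
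\end{equation}
For our choice of $R$, both $\|E\|_2$ and $\|P-J\|_2$ are at most $\varepsilon:=1/(32\kappa)$.

Bars denote row averages. Column-stochasticity gives $\bar y^{(k)}=\frac1n\sum_i\nabla f_i(x_i^{(k)})$. Put $m_0=0$ and $m_{k+1}=\bar x^{(k)}-\bar y^{(k)}/L$, and let
\[
e_k=\|\vx^{(k)}-\one m_k^\top\|,\qquad u_k=\|\vy^{(k)}\|/L,\qquad s_k=\|\nabla f(m_k)\|/L .
\]
Smoothness gives $\|\bar y^{(k)}\|/L\le s_k+e_k$ and
\begin{equation}\label{eq:inexact}
\|m_{k+1}-m_k+\nabla f(m_k)/L\|\le2e_k .
\end{equation}
Hence $\|\vx^{(k+1)}-\vx^{(k)}\|\le e_{k+1}+s_k+3e_k$. Using $(P-J)\one=0$ and $n\pi_i\le\kappa$ in \eqref{eq:alg}, we obtain
\begin{align*}
e_{k+1}&\le\varepsilon(e_k+u_k),\\
u_{k+1}&\le\kappa(s_k+e_k)+\varepsilon u_k+\|\vx^{(k+1)}-\vx^{(k)}\|\le2\kappa s_k+5\kappa e_k+2\varepsilon u_k .
\end{align*}
Let $M=\lceil K/R\rceil$, and let $|e|,|u|,|s|$ be the Euclidean norms of these sequences over $0\le k<M$. As $e_0=0$, the first inequality gives $|e|\le2\varepsilon|u|$. The second then gives $|u|\le u_0+2\kappa|s|+12\kappa\varepsilon|u|$. Therefore $|u|\le2u_0+4\kappa|s|$ and
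\[
|e|\le u_0/8+|s|/4 .
\]
By smoothness and \eqref{eq:inexact}, $f(m_{k+1})\le f(m_k)-\frac L2s_k^2+2Le_k^2$. Summing over $k$,
\[
|s|^2\le2\Delta/L+4|e|^2\le2\Delta/L+u_0^2/8+|s|^2/2 .
\]
Since $\|\nabla f_i(0)\|^2\le2L\Delta$, we have $u_0^2\le2\Delta/L$, and so $|s|^2\le9\Delta/(2L)$. Finally $\|\nabla f(\bar x^{(k)})\|\le L(s_k+e_k)$, which gives
\[
\sum_{k<M}\|\nabla f(\bar x^{(k)})\|^2\le L^2\big(\tfrac54|s|+\tfrac18u_0\big)^2\le8L\Delta .
\]
Dividing by $M\ge\max\{1,K/R\}$ proves the theorem. \qed

\end{document}
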